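\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{hyp}[thm]{Hypothesis}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\cL}{\mathcal L}
\newcommand{\cZ}{\mathcal Z}

\title{A short proof of a verification theorem for zero-sum stochastic
differential games, based on splitting off the drift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the verification theorem of Ciccarella and Russo for
zero-sum stochastic differential games in feedback form. The state equation is
assumed well-posed, with coefficients of linear growth and an uncontrolled,
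Lipschitz, possibly degenerate diffusion coefficient. The Hamiltonian is
continuous in space, satisfies Isaacs' condition and has Borel optimizers. Then
a $C^{0,1}$ quasi-strong solution of the Bellman--Isaacs equation, with gradient
of polynomial growth, is the value of the game and yields a saddle point. The
proof replaces the drift by small jumps on a time grid and applies the classical
It\^o formula. It uses neither weak Dirichlet processes nor a change of measure.
The original theorem also requires either convergence of the gradients of the
approximating solutions or a Girsanov-type condition on the drift. We need
neither.
\end{abstract}

\section{Introduction and problem formulation}

The purpose of this paper is to prove the verification theorem of Ciccarella and
Russo \cite[Theorem 3.23]{CR} with textbook stochastic calculus only. That
theorem builds a saddle point of a zero-sum game from a generalized solution of
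the Bellman--Isaacs equation, which is only required to be once differentiable
in space.

The game is the following. Fix $T>0$, compact sets $U_1,U_2\subset\R^k$, and a
stochastic basis satisfying the usual conditions and carrying an $m$-dimensional
Brownian motion $W$. For $t\in[0,T]$, the set $\cZ_i(t)$ of \emph{feedback
controls} of Player $i$ consists of the Borel maps $z_i:[t,T]\times\R^d\to U_i$.
The state solves
\begin{equation}\label{state}
dy_s=f\big(s,y_s,z_1(s,y_s),z_2(s,y_s)\big)\,ds+\sigma(s,y_s)\,dW_s,
\qquad y_t=x\in\R^d .
\end{equation}
Player 1 maximizes, and Player 2 minimizes, the payoff $J=\E\tilde J$, where
\begin{equation}\label{payoff}
\tilde J(t,x;z_1,z_2)=\int_t^T l\big(s,y_s,z_1(s,y_s),z_2(s,y_s)\big)\,ds+g(y_T).
\end{equation}
We call $J$ \emph{well-defined} if the positive or the negative part of
$\tilde J$ is integrable. We put $J^\pm=J$ in that case, and $J^\pm=\pm\infty$
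otherwise.

\begin{dfn}
The \emph{upper} and \emph{lower values} are
\[
V^+(t,x)=\inf_{z_2}\sup_{z_1}J^+(t,x;z_1,z_2),\qquad
V^-(t,x)=\sup_{z_1}\inf_{z_2}J^-(t,x;z_1,z_2),
\]
where $z_i$ runs over $\cZ_i(t)$. One always has $V^-\le V^+$, and the game has
a \emph{value} if they agree. A pair $(z_1^\star,z_2^\star)$ is a \emph{saddle
point} if, for all $x,z_1,z_2$,
\[
J(t,x;z_1,z_2^\star)\le J(t,x;z_1^\star,z_2^\star)\le J(t,x;z_1^\star,z_2),
\]
the three payoffs being well-defined and the middle one finite.
\end{dfn}

Let $H_{CV}(s,x,p,u_1,u_2)=\langle f(s,x,u_1,u_2),p\rangle+l(s,x,u_1,u_2)$.

\begin{dfn}
\emph{Isaacs' condition} holds if, for all $(s,x,p)$,
\[
\sup_{u_1\in U_1}\inf_{u_2\in U_2}H_{CV}(s,x,p,u_1,u_2)
=\inf_{u_2\in U_2}\sup_{u_1\in U_1}H_{CV}(s,x,p,u_1,u_2).
\]
The common value is then denoted by $H(s,x,p)$.
\end{dfn}

With $\cL=\partial_s+\frac12\operatorname{Tr}[\sigma\sigma^\top\partial_{xx}]$,
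the Bellman--Isaacs equation reads
\begin{equation}\label{BI}
\cL v(s,x)+H(s,x,\partial_xv(s,x))=0,\qquad v(T,\cdot)=g .
\end{equation}

For classical solutions of \eqref{BI}, verification is an application of It\^o's
formula and goes back to Friedman \cite{Fr}. Other approaches to such games use
viscosity solutions \cite{FS} or backward equations \cite{HL}.

The works closest to ours concern solutions $v\in C^{0,1}$ that are locally
uniform limits of regular approximate solutions $v_n$. They are due to Gozzi and
Russo \cite{GR1,GR2} for control problems, and to Ciccarella and Russo
\cite{CR,CR1} for games with data discontinuous in time. The difficulty is that
It\^o's formula for $v_n(s,y_s)$ contains the term $\int\partial_xv_n\,f\,ds$,
which uniform convergence does not control. For this reason
\cite[Hypothesis 3.13]{CR} asks for one of two further conditions:
\begin{itemize}
\item[(A)] $\partial_xv_n\to\partial_xv$ locally uniformly;
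\item[(B)] $f=\sigma\sigma^\top f_0$ with $\sigma^\top f_0$ bounded, so that
Girsanov's theorem removes the drift.
\end{itemize}
The proof in \cite{CR}, the only earlier one we know, quotes a chain rule from
\cite{CR1}. That rule rests on an It\^o formula in the calculus via
regularization \cite[Proposition 2.7]{CR1} and on the Fukushima--Dirichlet
decomposition for weak Dirichlet processes \cite[Proposition 3.10]{GR2}.

Two related results treat other settings. Federico and Gozzi \cite{FG} avoid
both approximating sequences and a condition of type (B) for additively
controlled Ornstein--Uhlenbeck processes, by a Dynkin formula derived from
semigroup theory. Bouchard, Tan and Wang \cite{BTW} derive a verification
theorem for McKean--Vlasov control from a $C^1$ It\^o formula, assuming that the
value function is $C^1$.

Our proof prevents the difficult term from appearing. We let the state diffuse
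without drift between the points of a time grid, and add the accumulated drift
as a jump at each grid point. Between jumps, It\^o's formula produces only
$\cL v_n$ and a local martingale. At the jumps it produces only \emph{values} of
$v_n$. So $v_n$ can be replaced by $v$ first, and the mean value theorem applied
to $v$ afterwards.

This is a single argument, with no distinction of cases, and it proves the
theorem without (A) or (B). We keep the other assumptions of \cite{CR}: linear
growth, Lipschitz $\sigma$, a well-posed state equation, a pathwise integrable
running cost, Isaacs' condition with Borel optimizers, and polynomial growth of
$\partial_xv$. As announced in the introduction of \cite{CR}, the equation is
taken to be continuous in the space variable. Remark \ref{compare} shows that
this can be dropped when $\sigma$ is non-degenerate, but not in general.

The simplification comes from exploiting the Lipschitz continuity of $\sigma$,
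which the verification theorem of \cite{CR} assumes but its chain rule does not
use. We do not reprove that chain rule, which allows Borel $\sigma$ and
identifies the martingale part.

Several ingredients are borrowed. The approximation of the state is the
classical Lie--Trotter, or splitting-up, scheme; see \cite{BGR,GK}. From
\cite{GR2} we take the passage to the limit in a sequence of local martingales,
and the observation that a time increment of $v$ at a frozen state is adapted,
hence negligible against martingale increments. The deduction of the saddle
point in Section \ref{game} is the standard one, as in \cite{Fr,CR}.

Section \ref{prelim} recalls the notion of solution and proves the chain rule we
need. Section \ref{game} deduces the verification theorem. Section
\ref{control} records the analogue for control problems with Lipschitz $\sigma$.

\section{Preliminaries and stochastic calculus}\label{prelim}

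\subsection{Preliminaries}

We write $B_R$ for the closed ball of radius $R$ centred at $0$ in $\R^d$.
Gradients are row vectors, and $|\cdot|$ is the Euclidean norm on vectors and
matrices. Throughout, $\sigma:[0,T]\times\R^d\to\R^{d\times m}$ is Borel and
\begin{equation}\label{sigma}
|\sigma(s,x)-\sigma(s,x')|\le K|x-x'|,\qquad |\sigma(s,x)|\le K(1+|x|).
\end{equation}

We use It\^o's formula for $C^{1,2}$ functions, Doob's inequality, the
solvability of Lipschitz SDEs, and the usual moment bounds under linear growth.
We also use three standard facts about a continuous semimartingale $Y$ on
$[t,T]$; see \cite[Chapter II]{Pr}.
\begin{itemize}
\item[(S1)] Along partitions with mesh tending to $0$, the sums of squared
increments of $Y$ converge in probability to $[Y]_T$, the bracket of its local
martingale part.
\item[(S2)] If $\eta^n$ are adapted left-continuous step processes and
$\sup_s|\eta^n_s|\to0$ a.s., then $\int_t^T\eta^n\,dY\to0$ in probability.
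\item[(S3)] If $Y$ is a local martingale with $Y_t=0$ and $\E[Y]_T<\infty$, then
it is a square integrable martingale.
\end{itemize}

\subsection{Concept of PDE solution}

Let $\LL$ be the space of functions $h:[0,T]\times\R^d\to\R$ that are measurable
in $s$, continuous in $x$ for a.e.\ $s$, and satisfy
\[
\|h\|_R:=\int_0^T\sup_{x\in B_R}|h(s,x)|\,ds<\infty\qquad\text{for all }R>0 .
\]
In other words, $h\in L^1(0,T;C(B_R))$ for every $R$.

\begin{dfn}
A continuous function $w:[0,T]\times\R^d\to\R$ belongs to $C^{0,2}_{ac}$ if
\begin{enumerate}
\item each $w(s,\cdot)$ is $C^2$, and the family
$(\partial_{xx}w(s,\cdot))_{s\in[0,T]}$ is equicontinuous on every $B_R$;
\item each $w(\cdot,x)$ is absolutely continuous, with derivative
$\partial_sw\in\LL$.
\end{enumerate}
\end{dfn}

For such $w$, the derivatives $\partial_xw$ and $\partial_{xx}w$ are jointly
continuous. Indeed, the second difference quotients of $w$ in $x$ are jointly
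continuous. They are local averages of second derivatives, so by item 1 they
converge to these derivatives uniformly on $[0,T]\times B_R$. Thus
$\partial_{xx}w$ is continuous and locally bounded, and then the first
difference quotients converge locally uniformly too. In particular
$\cL w\in\LL$.

\begin{dfn}\label{qs}
Let $h\in\LL$. A continuous function $u:[0,T]\times\R^d\to\R$ is a
\emph{quasi-strong solution} of $\cL u=h$ if there are $w_j\in C^{0,2}_{ac}$
such that, for every $R$, $w_j\to u$ uniformly on $[0,T]\times B_R$ and
$\|\cL w_j-h\|_R\to0$.
\end{dfn}

This is the notion of \cite{CR,CR1} for right-hand sides continuous in space;
see Remark \ref{compare}. The approximations can always be chosen classical.

\begin{lem}\label{smooth}
If $u$ is a quasi-strong solution of $\cL u=h$, then for each $n\ge1$ there is
$u_n\in C^{1,2}([0,T]\times\R^d)$ with
\begin{equation}\label{rate}
\sup_{[0,T]\times B_n}|u_n-u|\le n^{-2},\qquad \|\cL u_n-h\|_n\le n^{-2}.
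\end{equation}
\end{lem}

\begin{proof}
It suffices to approximate a given $w\in C^{0,2}_{ac}$. Put $w(s,\cdot)=w(T,\cdot)$
for $s>T$, and let
$w^\varepsilon(s,x)=\varepsilon^{-1}\int_s^{s+\varepsilon}w(r,x)\,dr$. Since
$w,\partial_xw,\partial_{xx}w$ are continuous, $w^\varepsilon$ is $C^{1,2}$, and
$w^\varepsilon\to w$ and $\partial_{xx}w^\varepsilon\to\partial_{xx}w$ uniformly
on $[0,T]\times B_n$. Moreover
$\partial_sw^\varepsilon(s,\cdot)
=\varepsilon^{-1}\int_s^{s+\varepsilon}\partial_sw(r,\cdot)\,dr$
tends to $\partial_sw$ in $L^1(0,T;C(B_n))$, by continuity of translations in
that space. As $\sigma$ is locally bounded,
$\|\cL w^\varepsilon-\cL w\|_n\to0$.
\end{proof}

\subsection{The chain rule}

Let $C^{0,1}_{pol}$ be the class of continuous $u:[0,T]\times\R^d\to\R$ such
that $\partial_xu$ exists and is continuous on $[0,T[\,\times\R^d$ and, for some
$C,q\ge0$,
\begin{equation}\label{growth}
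|\partial_xu(s,x)|\le C(1+|x|)^q .
\end{equation}
No differentiability is required at time $T$, where we set $\partial_xu=0$ by
convention.

\begin{thm}\label{chain}
Assume \eqref{sigma}. Let $h\in\LL$, and let $u\in C^{0,1}_{pol}$ be a
quasi-strong solution of $\cL u=h$. Let $S$ be a continuous adapted process with
\[
S_s=x+\int_t^sF_r\,dr+\int_t^s\sigma(r,S_r)\,dW_r,\qquad s\in[t,T],
\]
where $F$ is progressively measurable and $|F_r|\le K(1+|S_r|)$. Then
\[
M_s:=u(s,S_s)-u(t,x)-\int_t^sh(r,S_r)\,dr-\int_t^s\partial_xu(r,S_r)F_r\,dr
\]
is a square integrable martingale.
\end{thm}

\begin{proof}
We may assume $t<T$. By linear growth, $\Lambda:=1+\sup_s|S_s|$ has moments of
all orders. For $n\ge1$ let $t_k=t+k(T-t)/n$, and let $\kappa_n(s)$ be the
largest of $t_0,\dots,t_{n-1}$ not exceeding $s$. Thus
$0\le s-\kappa_n(s)\le T/n$ on $[t,T]$.

\medskip\noindent\emph{Step 1: turning the drift into jumps.}
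Define $X^n$ by
\[
X^n_s=x+\int_t^{\kappa_n(s)}F_r\,dr+\int_t^s\sigma(r,X^n_r)\,dW_r .
\]
Here $F$ is the given process, not recomputed along $X^n$. So $X^n$ is obtained
by solving the Lipschitz equation $dX=\sigma(s,X)\,dW$ between grid points and
adding the jump $\int_{t_{k-1}}^{t_k}F_r\,dr$ at $t_k$, for $1\le k\le n-1$. The
function $\varphi(s)=\E\sup_{r\le s}|X^n_r-S_r|^2$ is finite, and Doob's
inequality gives
\[
\varphi(s)\le 2(KT/n)^2\,\E\Lambda^2+8K^2\int_t^s\varphi(r)\,dr .
\]
By Gronwall's lemma $\varphi(T)=O(n^{-2})$. This is summable in $n$, so
\begin{equation}\label{conv}
\sup_{s}|X^n_s-S_s|\to0\qquad\text{a.s.}
\end{equation}

\medskip\noindent\emph{Step 2: $M$ is a local martingale.}
For a function $w$, put
\[
\Sigma^n_s(w)=\sum_{k:\ t<t_k\le\kappa_n(s)}
\big[w(t_k,X^n_{t_k})-w(t_k,X^n_{t_k-})\big].
\]
Take $u_n$ from Lemma \ref{smooth}. By It\^o's formula between grid points,
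\begin{equation}\label{Mn}
M^n_s:=u_n(s,X^n_s)-u_n(t,x)-\int_t^s\cL u_n(r,X^n_r)\,dr-\Sigma^n_s(u_n)
\end{equation}
equals $\int_t^s(\partial_xu_n\,\sigma)(r,X^n_r)\,dW_r$, a continuous local
martingale. We claim that a.s.\ $M^n\to M$ uniformly on $[t,T]$.

Fix $\omega$ satisfying \eqref{conv}, and a ball $B_R$ containing the paths of
$S$ and of all the $X^n$. For $n\ge R$, replace $u_n$ by $u$ and $\cL u_n$ by
$h$ in \eqref{Mn}. By \eqref{rate} the error is at most $(2n+1)n^{-2}$. Next,
$u(s,X^n_s)\to u(s,S_s)$ uniformly, and
$\int_t^T|h(r,X^n_r)-h(r,S_r)|\,dr\to0$ by dominated convergence, since
$h\in\LL$. Finally, the mean value theorem gives
\[
\Sigma^n_s(u)=\int_t^{\kappa_n(s)}p^n_rF_r\,dr,\qquad
p^n_r=\partial_xu(t_k,\xi_k)\quad\text{for }r\in[t_{k-1},t_k[,\ 1\le k\le n-1,
\]
where $\xi_k$ lies on the segment from $X^n_{t_k-}$ to $X^n_{t_k}$, and $p^n=0$
on $[t_{n-1},T]$. We have $|p^n|\le C(1+R)^q$ and
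$|\xi_k-S_{t_k}|\le\sup_s|X^n_s-S_s|$. Hence $p^n_r\to\partial_xu(r,S_r)$
boundedly for $r<T$. As $|F|\le K\Lambda$, it follows that
$\Sigma^n_s(u)\to\int_t^s\partial_xu(r,S_r)F_r\,dr$ uniformly in $s$. This
proves the claim.

A uniformly convergent sequence of continuous functions on $[t,T]$ is
equicontinuous. So the adapted process $G_s=\sup_n|M^n_s|$ is a.s.\ finite and
continuous, with $G_t=0$. Stopped at $\tau_j=\inf\{s:G_s\ge j\}\wedge T$, all
the $M^n$ are martingales bounded by $j$, and hence so is $M$. Almost surely
$\tau_j=T$ for large $j$, so $M$ is a continuous local martingale.

\medskip\noindent\emph{Step 3: $M$ is square integrable.}
By Step 2, $Y_s=u(s,S_s)$ is a continuous semimartingale with $[Y]=[M]$. Write
$\Delta_k$ for the increment over $[t_{k-1},t_k]$, $1\le k\le n$, and set
\[
\eta_k=u(t_k,S_{t_{k-1}})-u(t_{k-1},S_{t_{k-1}}).
\]
By \eqref{growth}, and by continuity of $u$ when $t_k=T$,
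\[
|\Delta_kY-\eta_k|=|u(t_k,S_{t_k})-u(t_k,S_{t_{k-1}})|\le C\Lambda^q|\Delta_kS| .
\]
The inequality $a^2\le(a-b)^2+2ab$ therefore yields
\[
\sum_k(\Delta_kY)^2\le C^2\Lambda^{2q}\sum_k|\Delta_kS|^2+2\sum_k\eta_k\,\Delta_kY .
\]
Each $\eta_k$ is known at time $t_{k-1}$, and $\max_k|\eta_k|\to0$ a.s.\ because
$u$ is uniformly continuous on compact sets. By (S2) the last sum tends to $0$
in probability. Then (S1) gives
\[
[M]_T\le C^2\Lambda^{2q}\int_t^T|\sigma(r,S_r)|^2\,dr\le C^2K^2T\Lambda^{2q+2}.
\]
The right-hand side is integrable, and (S3) concludes the proof.
\end{proof}

\section{Application to game theory}\label{game}

\subsection{Basic setting}

\begin{hyp}\label{Hcoef}
The functions $f,\sigma,l,g$ are Borel, $\sigma$ satisfies \eqref{sigma}, and
$|f(s,x,u_1,u_2)|\le K(1+|x|)$.
\end{hyp}

\begin{hyp}\label{Hstate}
For every $(t,x)$ and every $(z_1,z_2)\in\cZ_1(t)\times\cZ_2(t)$, equation
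\eqref{state} has a unique strong solution, and the integral in \eqref{payoff}
converges absolutely a.s.
\end{hyp}

These are Hypotheses 3.1, 3.5 and 3.7 of \cite{CR}. No integrability of
$\tilde J$ is assumed.

\subsection{The fundamental lemma}

The next assumption is Hypothesis 3.13 of \cite{CR} with the alternative (A) or
(B) deleted.

\begin{hyp}\label{Hv}
The function $v\in C^{0,1}_{pol}$ is a quasi-strong solution of \eqref{BI}. That
is, $v(T,\cdot)=g$ and $\cL v=h$ in the sense of Definition \ref{qs}, where
$h(s,x)=-H(s,x,\partial_xv(s,x))$.
\end{hyp}

\begin{lem}\label{fund}
Assume Isaacs' condition and Hypotheses \ref{Hcoef}--\ref{Hv}. Let $y$ solve
\eqref{state} for given $t,x,z_1,z_2$, and put $p_r=\partial_xv(r,y_r)$ and
\[
D_r=H_{CV}\big(r,y_r,p_r,z_1(r,y_r),z_2(r,y_r)\big)-H(r,y_r,p_r).
\]
Then
\[
\tilde J(t,x;z_1,z_2)=v(t,x)+\int_t^TD_r\,dr+M_T ,
\]
where $M_T$ is square integrable and has mean zero.
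\end{lem}

\begin{proof}
Apply Theorem \ref{chain} with $u=v$, $S=y$ and
$F_r=f(r,y_r,z_1(r,y_r),z_2(r,y_r))$. It gives
\[
g(y_T)=v(t,x)+\int_t^T\big(p_rF_r-H(r,y_r,p_r)\big)\,dr+M_T .
\]
Add the integral of the running cost, which is a.s.\ finite, to both sides.
\end{proof}

\subsection{Verification theorem and value of the game}

Under Isaacs' condition, the selection assumption \cite[Hypothesis 3.17]{CR}
takes the following form.

\begin{hyp}\label{Hsel}
There are Borel maps $\zeta_i:[0,T]\times\R^d\times\R^d\to U_i$, $i=1,2$, such
that, for all $(s,x,p)$,
\begin{align*}
\inf_{u_2\in U_2}H_{CV}(s,x,p,\zeta_1(s,x,p),u_2)&=H(s,x,p),\\
\sup_{u_1\in U_1}H_{CV}(s,x,p,u_1,\zeta_2(s,x,p))&=H(s,x,p).
\end{align*}
\end{hyp}

\begin{thm}\label{main}
Assume Isaacs' condition and Hypotheses \ref{Hcoef}, \ref{Hstate}, \ref{Hv} and
\ref{Hsel}. Define $z_i^\star(s,x)=\zeta_i(s,x,\partial_xv(s,x))$ for $i=1,2$.
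Then the following hold for all $(t,x)\in[0,T]\times\R^d$.
\begin{enumerate}
\item For all $z_1\in\cZ_1(t)$ and $z_2\in\cZ_2(t)$:
\begin{enumerate}
\item $J(t,x;z_1^\star,z_2)$ is well-defined and at least $v(t,x)$;
\item $J(t,x;z_1,z_2^\star)$ is well-defined and at most $v(t,x)$.
\end{enumerate}
\item $J(t,x;z_1^\star,z_2^\star)=v(t,x)$.
\item $(z_1^\star,z_2^\star)$ is a saddle point.
\item $V^-(t,x)=V^+(t,x)=v(t,x)$.
\end{enumerate}
In particular the game has a value, and $v$ is the only function satisfying
Hypothesis \ref{Hv}.
\end{thm}

\begin{proof}
The maps $z_i^\star$ are Borel, so they are feedback controls. For the pair
$(z_1^\star,z_2)$, Hypothesis \ref{Hsel} gives $D\ge0$ in Lemma \ref{fund}.
Hence $\tilde J\ge v(t,x)+M_T$. The negative part of $\tilde J$ is thus
integrable, and taking expectations proves 1(a). For $(z_1,z_2^\star)$ we have
$D\le0$, which proves 1(b) in the same way. Items 2 and 3 follow at once from
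item 1. So does item 4, since at $(t,x)$
\[
V^+\le\sup_{z_1}J(t,x;z_1,z_2^\star)\le v
\le\inf_{z_2}J(t,x;z_1^\star,z_2)\le V^-\le V^+ . \qedhere
\]
\end{proof}

The last remark is not needed for the proof. It compares Hypothesis \ref{Hv}
with the exact wording of \cite{CR}.

\begin{rem}\label{compare}
Definitions 2.2 and 2.4 of \cite{CR} require $\|h_j-h\|_R\to0$ for functions
$h_j$ such that, for each $x$, $h_j(\cdot,x)=\cL w_j(\cdot,x)$ a.e. Continuity
in space is stated in the introduction of that paper but is not repeated in its
numbered hypotheses. Suppose then that $v$ is a solution in this sense, with $h$
merely Borel.

Outside a single null set of times, $h_j=\cL w_j$ for all $j$ and all rational
$x$. Since $\cL w_j\in\LL$, we get
$\|\cL w_i-\cL w_j\|_R\le\|h_i-h_j\|_R$. So $\cL w_j$ converges to some
$\bar h\in\LL$, and $\cL v=\bar h$ in the sense of Definition \ref{qs}. For each
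$x$ we have $\bar h(\cdot,x)=h(\cdot,x)$ a.e.
\begin{enumerate}
\item \emph{If $H$ is continuous in $x$, the two definitions agree.} Indeed
$|H(s,x,p)-H(s,x,p')|\le K(1+|x|)|p-p'|$, so $h(s,\cdot)$ is continuous for
$s<T$. Comparing at rational points gives $h(s,\cdot)=\bar h(s,\cdot)$ for
a.e.\ $s$.

\item \emph{If $\sigma\sigma^\top\ge cI$ with $c>0$, no continuity is needed.}
By Fubini's theorem $\{h\ne\bar h\}$ is Lebesgue null in $[0,T]\times\R^d$. By
Krylov's estimate \cite[Chapter 2]{Kr}, an It\^o process with locally bounded
coefficients and uniformly non-degenerate diffusion a.s.\ spends zero time in
such a set. Hence $\int_t^T\bar h(r,y_r)\,dr=\int_t^Th(r,y_r)\,dr$ a.s., and
Lemma \ref{fund} and Theorem \ref{main} hold unchanged.

\item \emph{Without either assumption the conclusion can fail, even under
(A).} Take $d=1$, $\sigma=0$, $f=1$, $g=0$ and $l=\mathbf 1_{\{x=s\}}$. Then
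$v=w_j=0$ and $h_j=h=-\mathbf 1_{\{x=s\}}$ meet the requirements above. But
from $(0,0)$ the state is $y_s=s$, so $J=T\ne v(0,0)$.
\end{enumerate}
\end{rem}

\section{The case of control theory}\label{control}

Theorem \ref{chain} does not require the drift to be of feedback type, so it
also applies to open loop controls. Let $f$ and $l$ depend on a single control
$a\in U$, and put $H(s,x,p)=\inf_{a\in U}H_{CV}(s,x,p,a)$.

\begin{thm}
Assume Hypotheses \ref{Hcoef} and \ref{Hv} for these data. Let $z$ be a
progressively measurable $U$-valued process, and let $y$ be a continuous adapted
solution of
\[
dy_s=f(s,y_s,z_s)\,ds+\sigma(s,y_s)\,dW_s,\qquad y_t=x,
\]
such that $\int_t^T|l(s,y_s,z_s)|\,ds<\infty$ a.s. Then
$\E\big[\int_t^Tl(s,y_s,z_s)\,ds+g(y_T)\big]$ is well-defined and at least
$v(t,x)$. Equality holds if, a.s.\ and for a.e.\ $s$, $z_s$ minimizes
$H_{CV}(s,y_s,\partial_xv(s,y_s),\cdot)$.
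\end{thm}

\begin{proof}
The proof of Lemma \ref{fund} applies with $F_r=f(r,y_r,z_r)$. Here $D\ge0$
always, and $D=0$ a.e.\ for a minimizing control. Take expectations.
\end{proof}

For Lipschitz $\sigma$ this removes (A) and (B) from \cite[Theorem 4.5]{CR}.
That theorem is stated under a joint monotonicity condition on $(f,\sigma)$
which allows some non-Lipschitz $\sigma$. We do not treat that case.

\begin{thebibliography}{99}

\bibitem{BGR} A.~Bensoussan, R.~Glowinski and A.~R\u{a}\c{s}canu.
Approximation of some stochastic differential equations by the splitting up
method. \emph{Appl. Math. Optim.} 25 (1992), 81--106.

\bibitem{BTW} B.~Bouchard, X.~Tan and J.~Wang.
A $C^1$-It\^o's formula for flows of semimartingale distributions.
arXiv:2307.07165.

\bibitem{CR} C.~Ciccarella and F.~Russo.
Verification theorem related to a zero sum stochastic differential game, based
on a chain rule for non-smooth functions. arXiv:2407.06243. Numbering refers to
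the version dated September 15, 2025.

\bibitem{CR1} C.~Ciccarella and F.~Russo.
$C^{0,1}$-It\^o chain rules and generalized solutions of parabolic PDEs.
\emph{Stoch. Dyn.} (2025), doi:10.1142/S0219493725500194. Numbering refers to
arXiv:2505.08813.

\bibitem{FG} S.~Federico and F.~Gozzi.
Verification theorems for stochastic optimal control problems in Hilbert spaces
by means of a generalized Dynkin formula.
\emph{Ann. Appl. Probab.} 28 (2018), 3558--3599.

\bibitem{FS} W.~H.~Fleming and P.~E.~Souganidis.
On the existence of value functions of two-player, zero-sum stochastic
differential games. \emph{Indiana Univ. Math. J.} 38 (1989), 293--314.

\bibitem{Fr} A.~Friedman. Stochastic differential games.
\emph{J. Differential Equations} 11 (1972), 79--108.

\bibitem{GR1} F.~Gozzi and F.~Russo.
Verification theorems for stochastic optimal control problems via a time
dependent Fukushima--Dirichlet decomposition.
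\emph{Stochastic Process. Appl.} 116 (2006), 1530--1562.

\bibitem{GR2} F.~Gozzi and F.~Russo.
Weak Dirichlet processes with a stochastic control perspective.
\emph{Stochastic Process. Appl.} 116 (2006), 1563--1583.

\bibitem{GK} I.~Gy\"ongy and N.~Krylov.
On the splitting-up method and stochastic partial differential equations.
\emph{Ann. Probab.} 31 (2003), 564--591.

\bibitem{HL} S.~Hamad\`ene and J.-P.~Lepeltier.
Zero-sum stochastic differential games and backward equations.
\emph{Systems Control Lett.} 24 (1995), 259--263.

\bibitem{Kr} N.~V.~Krylov. \emph{Controlled Diffusion Processes}.
Springer, 1980.

\bibitem{Pr} P.~E.~Protter.
\emph{Stochastic Integration and Differential Equations}, 2nd edition.
Springer, 2004.

\end{thebibliography}
\end{document}
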